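\documentclass[11pt]{amsart}
\usepackage[margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\T}{\mathbb T}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cL}{\mathcal L}
\newcommand{\cU}{\mathcal U}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}
\title[Trapping and convergence to shear flows]{Trapping and convergence to shear flows for the Kuramoto-Sivashinsky equation with vorticity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The vector Kuramoto-Sivashinsky equation does not preserve the divergence-free condition, and it has exponentially growing shear solutions. We ask what it does to the Taylor-Green vortex and to the flows that share its structure. These flows form invariant classes which carry two separate energies. In $2$-D we prove that the product of the two energies is ultimately bounded independently of the data, although either factor may grow exponentially. This gives a dichotomy for data of any size and any number of unstable modes. Every solution in such a class is trapped in a ball of radius $C/\delta$, where $\delta$ is an explicit small divisor, or it converges to an exact shear wave. The order $1/\delta$ is sharp. The unbounded solutions form an open set, and each becomes one-dimensional at a doubly exponential rate. The Taylor-Green vortex itself is trapped at every amplitude, in $2$-D and in $3$-D.
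\end{abstract}
\maketitle

\section{Introduction}
\subsection{Kuramoto-Sivashinsky Equation}
The Kuramoto-Sivashinsky equation couples unstable long waves to strongly damped short waves through advection. It goes back to work on reaction-diffusion waves \cite{KT} and on flame fronts \cite{Si}. Its vector form is
\begin{equation}\label{KSE}
\partial_tu+(u\cdot\nabla)u+\lambda\Delta u+\Delta^2u=0,\qquad u(0)=u_0,
\end{equation}
on $\T^d=\R^d/2\pi\Z^d$, with $d\in\{2,3\}$ and $\lambda>0$. Like Larios, Rahman and Yamazaki \cite{LRY} and Rahman and Verma \cite{RV}, we do not assume that $u$ is a gradient.

In $1$-D the nonlinearity conserves energy, and all mean-zero solutions enter a fixed ball; see \cite{GO} and its references. In higher dimensions the energy balance contains the term $\int|u|^2\,\nabla\cdot u$, and there is no pressure to keep $\nabla\cdot u$ equal to zero. The regularity theorems of \cite{LRY,RV} are therefore conditional. Unconditional results have been obtained for thin domains \cite{ST}, for small data with one growing mode in each direction \cite{AM}, for a modified linear part \cite{LY}, and under strong imposed advection \cite{FM,CDFM}. Vorticity adds a further phenomenon. On shear flows the nonlinearity vanishes, so \eqref{KSE} has exponentially growing solutions whenever $\lambda>1$. Exponential growth of the divergence-free part of $u$ was observed numerically in \cite[Figure 1.1]{LRY}.

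\subsection{The Taylor-Green Vortex}
Rahman and Verma test their physics-informed neural networks on a manufactured solution whose profile is, after rescaling, the Taylor-Green vortex
\begin{equation}\label{TG}
(-\cos x_1\sin x_2,\ \sin x_1\cos x_2)=\tfrac12\sin(x_1+x_2)\,(-1,1)+\tfrac12\sin(x_1-x_2)\,(1,1).
\end{equation}
This field is a sum of two crossed shear flows. For $\lambda>2$, either one alone would grow forever. What does the unforced equation do when they compete?

Besides being divergence-free, \eqref{TG} satisfies $\partial_1u_2+\partial_2u_1=0$, and this second condition is preserved by \eqref{KSE}. More generally, for any two directions $a,b$, the fields $u=ra+pb$ with $\partial_ar=\partial_bp$ form an invariant class. On this class the nonlinearity conserves $\|p\|_{L^2}$ and $\|r\|_{L^2}$ separately, so global regularity is elementary. Our subject is the long-time behavior, above all when growing shear flows rule out an absorbing ball. In $2$-D we prove the following.
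\begin{itemize}
\item The product $\|p\|_{L^2}\|r\|_{L^2}$ is always ultimately bounded, independently of the data (Theorem \ref{product}).
\item Every solution is trapped in a ball of radius $C/\delta$ or converges to an exact shear wave (Theorem \ref{main}). Here $\delta$ is the small divisor \eqref{delta}, and the order $1/\delta$ is attained (Theorem \ref{sharp}).
\item Every unbounded solution becomes one-dimensional at the rate $\exp(-e^{ct})$ (Theorem \ref{double}).
\end{itemize}
The vortex \eqref{TG} and its $3$-D version are trapped for every amplitude and every $\lambda$ (Theorem \ref{vortex}). We prove nothing about data outside these classes, and we do not obtain the dichotomy in $3$-D.

The closest earlier work concerns a scalar equation. Writing $p=\partial_a\phi$ and $r=\partial_b\phi$ turns \eqref{KSE} into
\begin{equation}\label{AKS}
\partial_t\phi+\partial_a\phi\,\partial_b\phi+\lambda\Delta\phi+\Delta^2\phi=0,
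\end{equation}
a case of the anisotropic Kuramoto-Sivashinsky equation of Rost and Krug \cite{RK}. Our shear waves are their cancellation modes, and they reported from simulations that an exponentially growing one-dimensional pattern can take over. Theorem \ref{main} shows that this is the only way in which a solution can be unbounded. We know of no earlier proof of this. On the rigorous side, Coti Zelati, Dolce, Feng and Mazzucato \cite{CDFM} control the scalar Kuramoto-Sivashinsky equation by a prescribed steady shear, which has finitely many critical points and is large compared with the data. Here the solution has to produce its own shear, which causes two difficulties.
\begin{enumerate}
\item \textbf{(Difficulty 1)} The transverse component need not be small, and its stress can change the shear profile at leading order.
\item \textbf{(Difficulty 2)} The profile could therefore develop flat parts. These do not mix, and might shelter the transverse component.
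\end{enumerate}
We resolve both by averaging the entropies of $r$ along the streamlines of the shear. The shear drops out of the averages, and what remains is a free transport equation.

Several of our tools are borrowed. The componentwise energy estimate is used in \cite{LRY,RV}, and the conservation of energy by an indefinite nonlinearity is familiar from the anisotropic KPZ equation \cite{DK,CES}. Large solutions were compared with the inviscid Burgers equation by Giacomelli and Otto \cite{GO}. The kinetic formulation is due to Lions, Perthame and Tadmor \cite{LPT}. The passage from fast mixing to fast decay follows \cite{CKRZ,CDE}.

\subsection{Plan for the Paper}
Section \ref{sec2} introduces the invariant classes and proves a rigidity lemma. Section \ref{sec3} contains the main results and their proofs, and Section \ref{sec4} applies them to examples. Local existence and the classical facts that we quote are in Section \ref{app}.

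\section{Preliminaries}\label{sec2}
\subsection{Notations and Spaces}
Tori carry normalized measure, and $\|f\|^2=\sum_k|\hat f(k)|^2$ is the squared $L^2$ norm. We write $\partial_a=a\cdot\nabla$ and
\[
\cL=\Delta^2+\lambda\Delta,\qquad m(k)=|k|^4-\lambda|k|^2,\qquad \cU=\{k\in\Z^2\setminus\{0\}:m(k)\le0\}.
\]
Then $m\ge-\sigma$ with $\sigma=\lambda^2/4$. There is $\nu>0$ such that $m(k)\ge\nu$ for all nonzero $k\in\Z^2\setminus\cU$.

Fix $\gamma\in(0,1]$. Throughout, $a,b\in\R^2$ are unit vectors with $|\det(a,b)|\ge\gamma$. When $d=3$ we regard them as horizontal vectors. Unless stated otherwise, the positive constants $c,C$ depend only on $\lambda$ and $\gamma$.

\begin{definition}
The space $X=X_{a,b}$ consists of the fields $u=ra+pb$ such that $p,r\in H^2(\T^d)$ have mean zero with respect to $(x_1,x_2)$ and
\begin{equation}\label{con}
\partial_ar=\partial_bp.
\end{equation}
We put $P=\|p\|$, $R=\|r\|$ and $W=PR$. Thus $\|u\|$ is comparable to $P+R$.
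\end{definition}

Everything below is symmetric under the exchange $(a,r)\leftrightarrow(b,p)$.

\subsection{Resonances and Shear Waves}
Let $d=2$. We call a unit vector \emph{resonant} if it is orthogonal to some $k\in\cU$. There are finitely many resonant vectors. The \emph{small divisor} of the pair $a,b$ is
\begin{equation}\label{delta}
\delta=\min\Big(\{1\}\cup\big\{|a\cdot k|\,|b\cdot k|:\ k\in\cU,\ (a\cdot k)(b\cdot k)\neq0\big\}\Big).
\end{equation}
A \emph{shear wave} along $b$ is a real field
\begin{equation}\label{wave}
S=g\,b,\qquad g(x,t)=\sum_{k\in\cU,\ b\cdot k=0}c_k\,e^{ik\cdot x-m(k)t}.
\end{equation}
Shear waves along $a$ are defined in the same way. They are exact solutions of \eqref{KSE} in $X$.

If $b$ is orthogonal to a nonzero lattice vector, choose a basis $k_0,k_1$ of $\Z^2$ with $b\cdot k_0=0$. In the \emph{adapted coordinates} $y=k_0\cdot x$, $z=k_1\cdot x$ on $\T^2$ we have $\partial_b=\beta\partial_z$ with $\beta\ne0$. We denote the mean in $z$ by $\bar f$. For resonant $b$ and $u\in X$, averaging \eqref{con} and applying Poincar\'e's inequality in $z$ give
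\begin{equation}\label{fluct}
\bar r=0,\qquad \|p-\bar p\|\le C\|r\|_{H^1}.
\end{equation}

\subsection{The Concepts of Solutions}
\begin{definition}
A \emph{strong solution} of \eqref{KSE} on $[0,T]$ is a solution in $C([0,T];H^2)\cap L^2(0,T;H^4)$. An \emph{eternal Burgers flow} is a distributional solution $U\in L^2_{\rm loc}(\R;H^2(\T^2;\R^2))$ of $\partial_tU+(U\cdot\nabla)U=0$. Since $\partial_tU\in L^1_{\rm loc}(\R;L^2)$, we take $U\in C(\R;L^2)$.
\end{definition}

\begin{lemma}\label{rigid}
Let $U$ be an eternal Burgers flow with $U(t_0)\in H^2$. Then $\nabla\cdot U(t_0)=\det DU(t_0)=0$. If in addition $U(t_0)=ra+pb\in X$, then $p=0$ or $r=0$.
\end{lemma}

\begin{proof}
Take $t_0=0$, put $U_0=U(0)$, and lift $U$ to $\R^2$. By Carath\'eodory's theorem, every $x$ is the initial point of a solution of $\dot\Gamma=U(\Gamma,t)$ on $\R$. Let $U_\varepsilon=\rho_\varepsilon*U$ be a spatial mollification. Since $H^2\subset W^{1,8}\subset C^{3/4}$,
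\[
\Big|\frac d{dt}U_\varepsilon(\Gamma,t)\Big|=\Big|\int\rho_\varepsilon(\Gamma-x')\big(U(\Gamma)-U(x')\big)\cdot\nabla U(x')\,dx'\Big|\le C\varepsilon^{3/4}\varepsilon^{-1/4}\|U\|_{H^2}^2 .
\]
Integrating and letting $\varepsilon\to0$ gives $U(\Gamma(t),t)=U_0(x)$ whenever $U(t)\in H^2$. Hence $\Gamma(t)=x+tU_0(x)$. For each such $t$ we have $U(x+tU_0(x),t)=U_0(x)$ for all $x$, and so $x\mapsto x+tU_0(x)$ is injective.

A continuous injection of $\R^2$ at bounded distance from the identity has local degree $+1$. Its Jacobian is therefore nonnegative wherever it is differentiable. As $U_0\in W^{1,8}$ is differentiable almost everywhere, at almost every point
\[
1+t\,\nabla\cdot U_0+t^2\det DU_0\ge0\qquad\text{for all }t\in\R.
\]
Thus $\det DU_0\ge0$. Its integral over $\T^2$ is zero, so it vanishes, and then $\nabla\cdot U_0=0$.

If $U_0\in X$, then $\nabla\cdot U_0=2\partial_ar=2\partial_bp=0$. Writing $x=\xi_1a+\xi_2b$, we get $p=p(\xi_1)$, $r=r(\xi_2)$ and $\det DU_0=-p'(\xi_1)r'(\xi_2)=0$. So one of $p,r$ is constant, and hence zero.
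\end{proof}

We can now state the questions answered below.
\begin{itemize}
\item \textbf{[Q1.]} Which conditions $\nabla\cdot(Mu)=0$ are preserved by \eqref{KSE} and restore an energy balance?
\item \textbf{[Q2.]} Under such a condition, how large can a bounded solution remain, and what does an unbounded solution look like?
\item \textbf{[Q3.]} Is the solution issued from the Taylor-Green vortex bounded?
\end{itemize}

\section{Main Results}\label{sec3}
Section \ref{reg} settles Q1 and collects the basic estimates. The main work is in Section \ref{long}.

\subsection{The Regularity Results}\label{reg}
\begin{proposition}\label{global}
Let $d\in\{2,3\}$ and $u_0\in X$. Then \eqref{KSE} has a unique global strong solution. It stays in $X$, is smooth for $t>0$, and satisfies
\begin{gather}
\partial_tp+\partial_a(pr)+\cL p=0,\qquad \partial_tr+\partial_b(pr)+\cL r=0,\label{sys}\\
\frac12\frac d{dt}P^2=-\langle\cL p,p\rangle,\qquad P(t+s)\le e^{\sigma s}P(t),\qquad\int_t^{t+1}\|p\|_{H^2}^2\le CP(t)^2\label{en}
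\end{gather}
for $s,t\ge0$. The relations \eqref{en} also hold for $r$ and $R$.
\end{proposition}

\begin{proof}
By \eqref{con}, $(u\cdot\nabla)p=r\partial_ap+p\partial_bp=\partial_a(pr)$, and likewise $(u\cdot\nabla)r=\partial_b(pr)$. So $(u\cdot\nabla)u$ again satisfies \eqref{con} and has horizontal mean zero. The iteration in Theorem \ref{local} therefore stays in $X$, and \eqref{sys} holds. Moreover,
\begin{equation}\label{cancel}
\int p\,\partial_a(pr)=\frac12\int p^2\partial_ar=\frac12\int p^2\partial_bp=0.
\end{equation}
This proves the identity in \eqref{en}. The two bounds follow from $m\ge-\sigma$ and $\langle\cL p,p\rangle\ge c\|p\|_{H^2}^2-CP^2$. The same argument applies to $r$, and Theorem \ref{local} continues the solution for all time.
\end{proof}

\begin{proposition}\label{which}
Let $d=2$ and let $M$ be an invertible real matrix. The condition $\nabla\cdot(Mu)=0$ is preserved by all smooth solutions of \eqref{KSE} if and only if $\tr M=0$. In that case, there is a positive definite quadratic form $F$ with $\int(u\cdot\nabla)F(u)=0$ for all smooth fields satisfying the condition if and only if $\det M<0$.
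\end{proposition}

\begin{proof}
Put $\ell=\nabla\cdot(Mu)=\tr(M\,Du)$. Differentiating \eqref{KSE} and applying the Cayley-Hamilton theorem to $Du$ gives
\[
\partial_t\ell+\nabla\cdot(u\ell)+\cL\ell=\tr M\,\det Du .
\]
If $\tr M=0$, then $\ell=0$ persists by uniqueness for this linear equation. Otherwise $u_0=M^{-1}(\sin x_2,\sin x_1)$ has $\ell=0$ and $\partial_t\ell\not\equiv0$.

Let $\tr M=0$. If $\det M<0$, then $M$ has real eigenvectors $a,b$ with opposite eigenvalues. The condition is then \eqref{con}, and $F=p^2+r^2$ works by \eqref{cancel}. If $\det M>0$, the same linear change of $x$ and $u$ turns the condition into $\nabla\times u=0$. Take $u=f(|x|)x/|x|$, where $f\ge0$ is a nonzero bump supported in $(0,\varepsilon)$ and $\varepsilon$ is small. Then $\int F(u)\,\nabla\cdot u$ is a positive multiple of $\int_0^\infty f^2(\varrho f)'\,d\varrho=\frac23\int_0^\infty f^3\,d\varrho>0$.
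\end{proof}

\begin{remark}
This answers Q1: in $2$-D the conditions \eqref{con} are the only ones with both properties. From now on, a \emph{solution} is one given by Proposition \ref{global}, and $d=2$ except in Theorem \ref{vortex}.
\end{remark}

\begin{lemma}\label{smooth}
If $K\ge1$ and $\|u\|\le K$ on $[t_0,t_0+K^{-2}]$, then $\|r(t_0+K^{-2})\|_{H^2}\le CKR(t_0)$.
\end{lemma}

\begin{proof}
We regard $\partial_tr+u\cdot\nabla r+\cL r=0$ as a linear equation and normalize $R(t_0)=1$. Let $Y$ be the supremum of $s^{1/2}\|r(t_0+s)\|_{H^2}$ over $0<s\le K^{-2}$. By interpolation, $\|u\cdot\nabla r\|_{L^1}\le CKY^{1/2}s^{-1/4}$ at time $t_0+s$. Also $\|e^{-s\cL}f\|_{H^2}\le Cs^{-3/4}\|f\|_{L^1}$ for $s\le1$. Since $Ks^{1/2}\le1$, Duhamel's formula gives $Y\le C+CY^{1/2}$. Hence $Y\le C$.
\end{proof}

\subsection{Long-Time Analysis}\label{long}
The following proposition is the core of the paper. Its threshold is uniform in $a$ and $b$.

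\begin{proposition}\label{key}
There is $A=A(\lambda,\gamma)\ge1$ with the following property. If $P(t)\ge A$, and if either $R(t)\ge A$ or $b$ is resonant, then
\[
W(t+1)\le\tfrac12W(t).
\]
\end{proposition}

\begin{proof}
Suppose not. Take counterexamples with $A=n$, $t=0$, directions $a_n,b_n$ and initial norms $P_n,R_n$. If $R_n>P_n$, we exchange the two components. Passing to a subsequence, we may assume that $(a_n,b_n)\to(a,b)$, $P_n\ge R_n>0$, $P_n\to\infty$, $R_n/P_n\to\kappa\in[0,1]$, and
\begin{equation}\label{cases}
\text{either }R_n\to\infty,\quad\text{or }b_n=b\text{ for all }n.
\end{equation}
In this proof, constants may depend on the sequence and on test functions, but not on $n$. We pass to further subsequences freely.

Let $p_n,r_n$ be the two components divided by $P_n,R_n$ respectively. Then
\begin{equation}\label{norm}
\begin{gathered}
\partial_tp_n+R_n\partial_{a_n}(p_nr_n)+\cL p_n=0,\qquad \partial_tr_n+P_n\partial_{b_n}(p_nr_n)+\cL r_n=0,\\
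P_n\partial_{b_n}p_n=R_n\partial_{a_n}r_n .
\end{gathered}
\end{equation}
Since $\|p_n(1)\|\,\|r_n(1)\|>\frac12$, \eqref{en} shows that $\|p_n\|$ and $\|r_n\|$ lie between $\frac12e^{-2\sigma}$ and $e^\sigma$ on $[0,1]$. It also shows that $D_n=\|p_n\|_{H^2}^2+\|r_n\|_{H^2}^2$ is bounded in $L^1(0,1)$. By the weak type $(1,1)$ maximal inequality, there are times $t_n\in[\frac12,\frac34]$ with
\begin{equation}\label{good}
\int_{t_n-h}^{t_n+h}D_n\,dt\le Ch\qquad\text{for }0<h\le\tfrac14 .
\end{equation}
In particular $D_n(t_n)\le C$. So $p_n(t_n)\to p_*$ and $r_n(t_n)\to r_*$, uniformly and weakly in $H^2$. Both limits have mean zero, and neither vanishes identically.

We shall use several fast times $s$, defined by $t=t_n+s/\Lambda_n$ with $|\Lambda_n|\to\infty$. For each of them, \eqref{good} gives $\int_{-L}^LD_n\,ds\le CL$ as soon as $|\Lambda_n|\ge4L$.

\medskip
\emph{Step 1: the larger component is a shear.} Take $\Lambda_n=P_n$. By Lemma \ref{compact}, the rescaled pairs converge to a solution on $\R$ of
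\[
\partial_s\tilde p+\kappa\,\partial_a(\tilde p\tilde r)=0,\qquad\partial_s\tilde r+\partial_b(\tilde p\tilde r)=0,\qquad\partial_b\tilde p=\kappa\,\partial_a\tilde r .
\]
It equals $(p_*,r_*)$ at $s=0$, and $\int_{-L}^L\|(\tilde p,\tilde r)\|_{H^2}^2\,ds\le CL$ for all $L$. If $\kappa>0$, then $\kappa\tilde ra+\tilde pb$ is an eternal Burgers flow that contradicts Lemma \ref{rigid}. Hence $\kappa=0$, $\tilde p\equiv p_*$ and $\partial_bp_*=0$.

It follows that $b$ is orthogonal to a nonzero lattice vector. In adapted coordinates, $p_*=p_*(y)$ is a nonconstant $C^1$ function and $\tilde r=r_*(y,z-s\beta p_*(y))$. Therefore
\[
\|\partial_y\tilde r(s)\|=\|\partial_yr_*-s\beta p_*'\,\partial_zr_*\|.
\]
The square of the left side has bounded time averages, so
\begin{equation}\label{flat}
p_*'\,\partial_zr_*=0\quad\text{almost everywhere.}
\end{equation}

\emph{Step 2: the averaged equation.} Write $\partial_{a_n}=\alpha_n\partial_y+\alpha_n'\partial_z$ and $\partial_{b_n}=\varepsilon_n\partial_y+\beta_n\partial_z$. Then $\alpha_n\to\alpha\ne0$, $\beta_n\to\beta\neq0$ and $\varepsilon_n\to0$. Put $\mu_n=P_n\varepsilon_n$. Averaging the constraint in \eqref{norm} over $z$ and using the zero means gives
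\begin{equation}\label{avg}
\mu_n\bar p_n=\alpha_nR_n\bar r_n .
\end{equation}
At $t=t_n$ this yields $|\mu_n|\le CR_n$, that is, $|\varepsilon_n|\le CR_n/P_n$. Using the constraint again,
\[
\|p_n-\bar p_n\|\le\|\partial_zp_n\|\le C\big(\|\partial_{b_n}p_n\|+|\varepsilon_n|\,\|\partial_yp_n\|\big)\le C\frac{R_n}{P_n}D_n^{1/2}.
\]
With $E_n=-\alpha_nR_n\overline{(p_n-\bar p_n)r_n}$, the average of the first equation in \eqref{norm} becomes
\begin{equation}\label{mean}
\partial_t\bar p_n+\mu_n\partial_y(\bar p_n^{\,2})+\cL\bar p_n=\partial_yE_n,\qquad\|E_n\|_{L^1}\le C\frac{R_n^2}{P_n}D_n^{1/2}.
\end{equation}
We claim that
\begin{equation}\label{mu}
|\mu_n|\le C(1+R_n^2/P_n).
\end{equation}
Otherwise, along a subsequence, $|\mu_n|\to\infty$ and $R_n^2/(P_n\mu_n)\to0$. Take $\Lambda_n=\mu_n$ in \eqref{mean}. Lemma \ref{compact} gives a solution $f\in L^2_{\rm loc}(\R;H^2(\T))$ of $\partial_sf+\partial_y(f^2)=0$ with $f(0)=p_*$. Lemma \ref{rigid}, applied to the field $(2f(x_1,s),0)$, gives $p_*'=0$, which is false.

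Now $\mu_n/R_n\to0$ in both cases of \eqref{cases}. In the first case this follows from \eqref{mu} and $\kappa=0$, and in the second $\mu_n=0$. By \eqref{avg}, $\bar r_*=0$. Together with \eqref{flat}, this proves that
\begin{equation}\label{vanish}
r_*=0\ \text{ on }O\times\T,\qquad\text{where }O=\{y:p_*'(y)\ne0\}\text{ is open and nonempty.}
\end{equation}
It remains to reach the contradiction $r_*\equiv0$. We may assume that $R_n^3\le P_n$ for all $n$, or that $R_n^3\ge P_n$ for all $n$.

\medskip
\emph{Step 3: the case $R_n^3\le P_n$.} Here $R_n^2/P_n\to0$. By \eqref{mu} we may assume that $\mu_n\to\mu$, and also that $t_n\to t_*$. By Lemma \ref{compact} and \eqref{mean}, $\bar p_n$ converges, without any change of time, to a solution $f\in L^\infty(0,1;L^2)\cap L^2(0,1;H^2)$ of
\[
\partial_tf+\mu\,\partial_y(f^2)+\cL f=0,
\]
and $f(t_*)=p_*$. By Lemma \ref{analytic}, $p_*$ is real analytic. So $O$ is dense, and \eqref{vanish} gives $r_*\equiv0$.

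\medskip
\emph{Step 4: the case $R_n^3\ge P_n$.} For $\varphi\in C_c^\infty(\R)$ put
\[
F(v)=\int_\R(v-\xi)_+\,\varphi(\xi)\,d\xi,\qquad G(v)=\int_\R\xi\,(v-\xi)_+\,\varphi(\xi)\,d\xi .
\]
Then $F'$ is bounded, $F''=\varphi$ and $G'=vF'-F$. The second equation and the constraint in \eqref{norm} give
\[
\partial_tF(r_n)+P_n\partial_{b_n}\big(p_nF(r_n)\big)+R_n\partial_{a_n}G(r_n)=-F'(r_n)\cL r_n .
\]
Averaging in $z$ replaces the large coefficient $P_n$ by $\mu_n=o(R_n)$:
\begin{equation}\label{entropy}
\partial_t\overline{F(r_n)}+\alpha_nR_n\partial_y\overline{G(r_n)}=-\mu_n\partial_y\overline{p_nF(r_n)}-\overline{F'(r_n)\cL r_n}.
\end{equation}
To estimate the last term, let $H$ be a primitive of $(\varphi')^2$, which is bounded. Since $\|\nabla r_n\|_{L^4}\le C\|r_n\|^{1/4}\|r_n\|_{H^2}^{3/4}$,
\[
\int\varphi'(r_n)^2|\nabla r_n|^4=-\int H(r_n)\,\nabla\cdot\big(|\nabla r_n|^2\nabla r_n\big)\le C\|\nabla r_n\|_{L^4}^2\|r_n\|_{H^2}\le C\|r_n\|_{H^2}^{5/2}.
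\]
As $\|r_n\|_{H^2}\ge c$, the chain rule gives $\|F'(r_n)\|_{H^2}\le C\|r_n\|_{H^2}^{5/4}$. By Lemma \ref{smooth}, $\|r_n\|_{H^2}\le CP_n$ on $[\frac14,1]$ for large $n$. Hence, for $\zeta\in C^\infty(\T)$ and $t\in[\frac14,1]$,
\begin{equation}\label{visc}
\Big|\int\zeta(y)F'(r_n)\cL r_n\Big|\le C\|r_n\|_{H^2}^{9/4}\le CP_n^{1/4}D_n .
\end{equation}

Now take $\Lambda_n=R_n$ and define
\[
\chi_n(y,\xi,s)=\overline{(r_n-\xi)_+}\,(y,t_n+s/R_n),\qquad \chi_*(y,\xi)=\overline{(r_*-\xi)_+}\,(y).
\]
By \eqref{entropy} and \eqref{visc},
\[
\Big|\frac d{ds}\iint\chi_n\,\zeta\varphi\,dy\,d\xi-\alpha_n\iint\xi\chi_n\,\zeta'\varphi\,dy\,d\xi\Big|\le C\frac{|\mu_n|}{R_n}+C\frac{P_n^{1/4}}{R_n}D_n .
\]
The right side tends to zero in $L^1_{\rm loc}(ds)$, because $R_n\ge P_n^{1/3}$. The functions $\chi_n$ are bounded in $L^2_{\rm loc}$, they satisfy $|\partial_\xi\chi_n|\le1$, and $\chi_n(\cdot,\cdot,0)\to\chi_*$ uniformly. A weak limit $\chi$ therefore solves $\partial_s\chi+\alpha\xi\,\partial_y\chi=0$ with initial value $\chi_*$. Thus
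\[
\chi(y,\xi,s)=\chi_*(y-\alpha\xi s,\xi),
\]
and this continuous function is $1$-Lipschitz in $\xi$ for every $s$. For $l\in\R$, comparing $\xi=l/(\alpha s)$ with $\xi=0$ gives
\[
\Big|\chi_*\Big(y-l,\frac l{\alpha s}\Big)-\chi_*(y,0)\Big|\le\Big|\frac l{\alpha s}\Big| .
\]
Letting $s\to\infty$ shows that $\chi_*(\cdot,0)=\overline{(r_*)_+}$ is constant. It vanishes on $O$ by \eqref{vanish}, so $r_*\le0$ everywhere. As $r_*$ has mean zero, $r_*\equiv0$.
\end{proof}

We next separate the modes that carry shear waves. Let $\Pi$ be the orthogonal projection onto the modes $k\in\cU$ with $b\cdot k=0$, so that $\Pi=0$ unless $b$ is resonant. Put $Z=\|p-\Pi p\|$ and $N=\Pi\partial_a(pr)$. Then
\begin{equation}\label{low}
\partial_t\Pi p+\cL\Pi p=-N.
\end{equation}

\begin{proposition}\label{modes}
For all $t\ge0$,
\begin{align}
\int_t^{t+1}\|N\|&\le CR(t)\min\{P(t),R(t)\},\label{Nest}\\
Z(t+1)^2&\le e^{-2\nu}Z(t)^2+C\big(W(t)/\delta+W(t)^{3/2}\big).\label{Zest}
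\end{align}
If $b$ is not resonant, then also
\begin{equation}\label{Pest}
P(t+1)\le e^{-\nu}P(t)+CR(t)/\delta .
\end{equation}
\end{proposition}

\begin{proof}
Since $\Pi$ involves finitely many modes, $\|N\|\le CPR$. If $b$ is resonant, \eqref{fluct} gives $N=\Pi\partial_a((p-\bar p)r)$, so $\|N\|\le CR\|r\|_{H^1}$. With \eqref{en}, these two bounds prove \eqref{Nest}.

By \eqref{con}, $(b\cdot k)\hat p(k)=(a\cdot k)\hat r(k)$. Hence $|\hat p(k)|\le C|\hat r(k)|/\delta$ for $k\in\cU$ with $b\cdot k\ne0$. Subtracting the energy identity for \eqref{low} from \eqref{en}, we get
\[
\frac12\frac d{dt}Z^2=-\langle\cL(p-\Pi p),p-\Pi p\rangle+\langle N,\Pi p\rangle\le-\nu Z^2+C\min\{P,R/\delta\}^2+P\|N\|.
\]
Now \eqref{Zest} follows from Gr\"onwall's inequality, \eqref{en} and \eqref{Nest}, because $\min\{P,R/\delta\}^2\le W/\delta$ and $\min\{P,R\}\le W^{1/2}$. If $b$ is not resonant, then $Z=P$ and $N=0$, and the same inequality gives \eqref{Pest}.
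\end{proof}

These two propositions control the product of the energies, whether or not the solution is bounded.

\begin{theorem}\label{product}
Every solution satisfies $\limsup_{t\to\infty}\|p(t)\|\,\|r(t)\|\le C/\delta$.
\end{theorem}

\begin{proof}
Let $B=e^\sigma A$. Put $B_b=0$ if $b$ is resonant and $B_b=B$ otherwise, and define $B_a$ in the same way. Let $V=\max\{W,B_bP,B_aR\}$ and $\theta=\max\{\frac12,e^{-\nu}\}<1$. It suffices to prove that
\begin{equation}\label{V}
V(t+1)\le\theta V(t)+C/\delta .
\end{equation}
First consider $B_bP(t+1)$, where we may assume that $b$ is not resonant. If $R(t)\ge2e^\sigma B$, then $BP(t+1)\le\frac12W(t)$ by \eqref{en}. Otherwise \eqref{Pest} gives $BP(t+1)\le e^{-\nu}BP(t)+C/\delta$. The term $B_aR(t+1)$ is symmetric.

For $W(t+1)$ we may assume that $P(t)\ge R(t)$. If $P(t)<A$, then $W(t+1)\le B^2$. If Proposition \ref{key} applies, then $W(t+1)\le\frac12W(t)$. In the remaining case $b$ is not resonant and $R(t)<A$. Then $W(t+1)\le B_bP(t+1)$, which we have already estimated. This proves \eqref{V}.
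\end{proof}

\begin{proposition}\label{escape}
There is $C_1=C_1(\lambda,\gamma)$ with the following property. Let $k\in\cU$ with $b\cdot k=0$, and suppose that $q=|\hat p(k,t_0)|$ satisfies
\begin{equation}\label{esc}
q>2A,\qquad q^3>C_1W(t_0)^2 .
\end{equation}
Then for every integer $j\ge0$,
\[
|\hat p(k,t_0+j)|\ge\tfrac12q\,e^{-m(k)j},\qquad W(t_0+j)\le2^{-j}W(t_0).
\]
\end{proposition}

\begin{proof}
Both bounds hold for $j=0$. Suppose that they hold for all $i\le j$. Since $m(k)\le0$, we have $P(t_0+i)\ge q/2>A$ and $R(t_0+i)\le2^{1-i}W(t_0)/q$. Proposition \ref{key} gives the second bound for $j+1$. By \eqref{low} and \eqref{Nest},
\[
e^{m(k)(j+1)}|\hat p(k,t_0+j+1)|\ge q-C\sum_{i=0}^jR(t_0+i)^2\ge q-C\frac{W(t_0)^2}{q^2}\ge\frac q2
\]
if $C_1$ is large enough.
\end{proof}

We can now prove the main theorem.

\begin{theorem}\label{main}
Let $d=2$, $\lambda>0$ and $|\det(a,b)|\ge\gamma$. There are $C,c>0$, depending only on $\lambda$ and $\gamma$, such that for every $u_0\in X_{a,b}$ the solution of \eqref{KSE} satisfies at least one of the following:
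\begin{enumerate}
\item[(a)] $\displaystyle\limsup_{t\to\infty}\|u(t)\|\le C/\delta$;
\item[(b)] there is a nonzero shear wave $S$ along $a$ or $b$ such that $\|u(t)-S(t)\|=O(e^{-ct})$.
\end{enumerate}
The data whose solutions are unbounded in $L^2$ form an open subset of $X_{a,b}$. This set is nonempty exactly when $(a\cdot k)(b\cdot k)=0$ for some $k\in\Z^2$ with $m(k)<0$.
\end{theorem}

\begin{proof}
Theorem \ref{product} and \eqref{Zest} give $\limsup Z\le C/\delta$. Suppose that \eqref{esc} fails for all $k$ and $t_0$, and that so does its counterpart for $r$. Then $\|\Pi p\|\le C(A+W^{2/3})$ at all times. Hence $\limsup P\le C/\delta$, the same bound holds for $R$, and (a) follows.

Otherwise we may assume that \eqref{esc} holds for some $k$ and $t_0$. By Proposition \ref{escape} and \eqref{en}, $W=O(2^{-t})$ and $P$ is bounded below for $t\ge t_0$. So $R=O(2^{-t})$, and $Z=O(e^{-ct})$ by \eqref{Zest}. For $s\ge0$ the operator $e^{s\cL}$ is a contraction on the range of $\Pi$. By \eqref{Nest} we may therefore define
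\[
g(t)=\Pi p(t)-\int_0^\infty e^{s\cL}N(t+s)\,ds,
\]
and the integral is $O(4^{-t})$. By \eqref{low}, $\partial_tg+\cL g=0$. Thus $S=gb$ is a shear wave with $\|u-S\|=O(e^{-ct})$. It is nonzero because $P$ is bounded below.

If $u$ is unbounded, then (b) holds, say along $b$, and $c_k\ne0$ in \eqref{wave} for some $k$ with $m(k)<0$. As $W$ is bounded, \eqref{esc} holds for this $k$ at a large time $t_0$. By continuous dependence it holds for nearby data, and Proposition \ref{escape} makes their solutions unbounded. Conversely, if such a $k$ exists, the corresponding shear wave is unbounded.
\end{proof}

\begin{theorem}\label{double}
Let $u$ be an unbounded solution, with limiting shear wave \eqref{wave}, and let $\omega=\max\{-m(k):c_k\ne0\}>0$. Then $e^{-\omega t}\|u(t)\|$ has a finite positive limit. If $\bar u$ is the mean of $u$ along the closed lines parallel to $b$, then for some $c>0$ and all large $t$,
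\[
\|u(t)-\bar u(t)\|\le\exp(-e^{ct}).
\]
\end{theorem}

\begin{proof}
The first claim follows from Theorem \ref{main}(b). In the rest of the proof, constants may depend on $u$. Fix a large $t$ and put $\Lambda=e^{\omega t}$, $T=\Lambda^{1/8}$ and $h=T/\Lambda$. We use adapted coordinates. On $[t,t+1]$ we have $\|u-gb\|\le1$ and $|\partial_tg|\le C\Lambda$. The profiles $\psi_s=\beta g(\cdot,s)/\Lambda$, $s\in[t,t+1]$, lie in a fixed compact set of nonconstant trigonometric polynomials of bounded degree.

Suppose that $R(t+\tau)>\frac12R(t)$ for some $\tau\in[2h,1]$. We regard the equation for $r$ as linear and normalize $R(t)=1$. Then $R\ge c$ on $[t,t+\tau]$ and $\int_t^{t+1}\|r\|_{H^2}^2\le C$. Let $s\in[t,t+\tau/2]$. On the time interval $[s,s+h]$, since $L^1\subset H^{-2}$,
\[
\|\partial_tr+\Lambda\psi_s\partial_zr\|_{H^{-2}}=\|(u-g(\cdot,s)b)\cdot\nabla r+\cL r\|_{H^{-2}}\le C(1+\Lambda h)\|r\|_{H^2}\le CT\|r\|_{H^2}.
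\]
Composition with $(y,z)\mapsto(y,z-T'\psi_s(y))$, where $|T'|\le T$, has norm at most $CT^2$ on $H^2$, and by duality on $H^{-2}$. As $\bar r=0$, Duhamel's formula and Lemma \ref{mix} give
\[
\|r(s+h)\|_{H^{-2}}\le CT^{-\eta}\|r(s)\|_{H^2}+CT^3h^{1/2}.
\]
Here $T^3h^{1/2}=\Lambda^{-1/16}$. Multiply by $\|r(s+h)\|_{H^2}$, use $R^2\le\|r\|_{H^2}\|r\|_{H^{-2}}$, and integrate in $s$. This gives $\tau\le C\Lambda^{-2c_0}$, where $2c_0=\min\{\eta/8,1/16\}$.

For large $t$, the value $\tau=\Lambda^{-c_0}$ lies in $[2h,1]$ and violates this bound. Hence $R(t+e^{-c_0\omega t})\le\frac12R(t)$ for all large $t$. Iterating this over $[t-1,t]$ yields $R(t)\le\exp(-e^{ct})$ for some $c>0$ and large $t$. Finally, \eqref{fluct} and Lemma \ref{smooth} give $\|u-\bar u\|\le C\|r\|_{H^1}\le Ce^{\omega t}R(t-1)$, which proves the claim with a smaller $c$.
\end{proof}

\begin{theorem}\label{sharp}
Suppose that $\lambda$ is not a sum of two integer squares and that $\delta<1$. Then $X_{a,b}$ contains a steady solution of \eqref{KSE} with $\|u\|\ge c/\delta$ and $W\ge c/\delta$. It does not satisfy alternative \textup{(b)} of Theorem \ref{main}.
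\end{theorem}

\begin{proof}
We first show that for $1<\mu<4$ the equation
\begin{equation}\label{ode}
f''''+\mu f''+(f^2)'=0
\end{equation}
has a nonzero odd solution on $\T$. Its odd solutions are the fixed points of the compact map $f\mapsto-\partial^{-4}(\mu f''+(f^2)')$ on the odd functions in $H^1(\T)$. For $0\le\mu\le4$ they satisfy $\|f''\|^2=\mu\|f'\|^2$, so $\|f''\|\le4\|f\|$. They are uniformly bounded. Indeed, if $\|f_n\|\to\infty$, a subsequence of $f_n/\|f_n\|$ converges in $H^1$ to a nonzero odd function whose square is constant, which is impossible.

For $\mu=0$ the only solution is $0$, so the Leray-Schauder degree on a large ball is $1$ for all $\mu\in[0,4]$. The linearized map at $0$ has the simple eigenvalues $\mu/j^2$, $j\ge1$. For $1<\mu<4$ the index of $0$ is therefore $-1$, and another solution exists.

Now let $k$ attain the minimum in \eqref{delta}, and let $l=jk$ be its largest positive integer multiple with $|l|^2<\lambda$. Then $\mu=\lambda/|l|^2\in(1,4)$. With $f$ from \eqref{ode}, the functions
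\[
p=\frac{|l|^4}{b\cdot l}\,f(l\cdot x),\qquad r=\frac{|l|^4}{a\cdot l}\,f(l\cdot x)
\]
satisfy \eqref{con} and \eqref{sys}. Only finitely many values of $\mu$ occur, so we can choose $f$ with $\|f\|\ge c$. We have $|a\cdot l|\,|b\cdot l|=j^2\delta\le C\delta$. The larger factor is at least $c$, so the smaller is at most $C\delta$. This gives both lower bounds. Alternative (b) fails because every nonzero shear wave is unbounded for such $\lambda$.
\end{proof}

\begin{remark}
Theorems \ref{main}--\ref{sharp} answer Q2. When $\lambda$ is not a sum of two squares, (a) and (b) exclude each other. For every $\lambda$, a solution is either bounded or grows at exactly one of the linear rates $-m(k)$. In particular, no solution grows algebraically or returns infinitely often from larger and larger excursions.
\end{remark}

The last theorem answers Q3.

\begin{theorem}\label{vortex}
Let $\lambda>0$. Let $u_0$ be any real multiple of \eqref{TG} on $\T^2$, or of
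\[
(-\cos x_1\sin x_2\cos x_3,\ \sin x_1\cos x_2\cos x_3,\ 0)
\]
on $\T^3$. Then \eqref{KSE} has a global smooth solution, and $\limsup_{t\to\infty}\|u(t)\|\le C(\lambda)$.
\end{theorem}

\begin{proof}
Take $a=(-1,1)/\sqrt2$ and $b=(1,1)/\sqrt2$. By \eqref{TG}, $u_0\in X_{a,b}$, so the solution is global. The reflection $x_1\mapsto\pi-x_1$, $u_1\mapsto-u_1$ preserves \eqref{KSE} and $u_0$, and it exchanges $a$ and $b$. By uniqueness,
\begin{equation}\label{sym}
p(\pi-x_1,\cdot,t)=r(x_1,\cdot,t).
\end{equation}
Thus $P=R$, and for $d=2$ the claim follows from Theorem \ref{product}.

Let $d=3$. By \eqref{en}, it suffices to find $A'$ such that $P(t)\ge A'$ implies $P(t+1)\le\frac12P(t)$ for all solutions satisfying \eqref{sym}. Suppose that there is none. We repeat the proof of Proposition \ref{key} up to the passage to the limit in Step 1, now with $\kappa=1$. That part uses only \eqref{en}, Lemma \ref{compact} and the compact embedding $H^2\subset C$, which hold for $d=3$.

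We obtain a horizontal solution $U=\tilde ra+\tilde pb\in L^2_{\rm loc}(\R;X)\cap C(\R;H^{-1})$ of the inviscid Burgers equation, which satisfies \eqref{sym} and has $U(0)\ne0$. This equation contains no derivative in $x_3$. By Fubini's theorem, almost every horizontal slice of $U$ is an eternal Burgers flow. By Lemma \ref{rigid}, for almost every $(x_3,s)$ one of $\tilde p,\tilde r$ vanishes on the slice. By \eqref{sym}, so does the other. Hence $U\equiv0$, a contradiction.
\end{proof}

\section{Examples}\label{sec4}
\emph{Unbalanced vortices.} Let $\lambda>2$, take $a,b$ as in Theorem \ref{vortex}, and let
\[
u_0=\alpha_1\sin(x_1-x_2)\,b+\alpha_2\sin(x_1+x_2)\,a .
\]
If $\alpha_1=\alpha_2$, the solution is trapped in a ball that does not depend on the amplitude. On the other hand, for $k=(1,-1)$ and $t_0=0$ we have $q=|\alpha_1|/2$ and $W=|\alpha_1\alpha_2|/2$. So \eqref{esc} holds when $|\alpha_1|>\max\{4A,2C_1\alpha_2^2\}$. In that case the solution grows exponentially, and its component along $a$ decays at a doubly exponential rate.

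\medskip
\emph{Approach to resonance.} Suppose also that $\lambda$ is not a sum of two squares, and rotate this pair $a,b$ by a small angle $\vartheta\ne0$. Then neither direction is resonant, and $\delta=|\sin2\vartheta|$. Theorems \ref{main} and \ref{sharp} give
\[
\frac c{|\vartheta|}\le\sup_{u_0\in X}\ \limsup_{t\to\infty}\|u(t)\|\le\frac C{|\vartheta|}.
\]
At $\vartheta=0$ we have $\delta\ge\frac12$. The bounded solutions are then ultimately of size $O(1)$, and all others converge to growing shear waves.

\medskip
\emph{Anisotropic linear parts.} The proofs of Theorems \ref{product}, \ref{main} and \ref{double} use only that $m$ is a positive definite quartic form minus a quadratic form. This structure is preserved by the linear change of variables that maps a flat torus onto $\T^2$. These three theorems therefore hold for \eqref{AKS} on every flat $2$-torus, and with the anisotropic second-order term of \cite{RK}. The constants then depend on $m$ and $\gamma$.

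\section{Appendix}\label{app}
\begin{theorem}\label{local}
For $d\in\{2,3\}$ and $u_0\in H^2(\T^d)$, \eqref{KSE} has a unique maximal strong solution. It is smooth for $t>0$, depends continuously on $u_0$, and can be continued as long as $\int_0^t\|u\|_{H^2}^2$ stays finite.
\end{theorem}

\begin{proof}
We have $\|e^{-t\cL}f\|_{H^2}\le Ct^{-1/2}\|f\|$ for $t\le1$, and $\|(u\cdot\nabla)v\|\le C\|u\|_{H^2}\|v\|_{H^2}$. So the Picard iteration for Duhamel's formula contracts in $C([0,T];H^2)$, with $T$ depending on $\|u_0\|_{H^2}$. This gives existence, uniqueness and continuous dependence. Smoothness follows by repeating the estimate in higher Sobolev spaces. The $L^2(0,T;H^4)$ bound and the continuation criterion follow from
\[
\frac d{dt}\|u\|_{H^2}^2+c\|u\|_{H^4}^2\le C\big(1+\|u\|_{H^2}^2\big)\|u\|_{H^2}^2
\]
and Gr\"onwall's inequality.
\end{proof}

\subsection{A few classical results}
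\begin{lemma}[Aubin-Lions-Simon, see \cite{Sim}]\label{compact}
Let $I$ be a compact interval. A sequence that is bounded in $L^\infty(I;L^2(\T^d))\cap L^2(I;H^2)$, with time derivatives bounded in $L^2(I;H^{-4})$, is precompact in $C(I;H^{-1})\cap L^2(I;H^1)$.
\end{lemma}

In our applications the quadratic terms are first derivatives of $L^1$ functions, and $L^1\subset H^{-2}$ for $d\le3$. The convergence in $L^2(I;H^1)$ allows us to pass to the limit in them.

\begin{lemma}[see \cite{CEES,FT}]\label{analytic}
Let $\mu,c_1\in\R$ and $c_2>0$. Every solution $f\in L^\infty(0,1;L^2(\T))\cap L^2(0,1;H^2(\T))$ of $\partial_tf+\mu\partial_y(f^2)+c_1\partial_y^2f+c_2\partial_y^4f=0$ is real analytic in $y$ for $0<t\le1$.
\end{lemma}

Indeed, such solutions are unique, and bounded in $H^1$ on each $[t_0,1]$ with $t_0>0$. For Galerkin approximations started at any $t\ge t_0$, the quantity $Y(s)=\|e^{s|\partial_y|}f(t+s)\|_{H^1}^2$ obeys $Y'\le C(Y+Y^2)$. It therefore stays bounded for a time independent of $t$.

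\begin{lemma}\label{mix}
Let $\Psi$ be a compact set of nonconstant real trigonometric polynomials of bounded degree. There are $C,\eta>0$, depending on $\Psi$, such that for $\psi\in\Psi$, $T\ge1$ and $f\in H^1(\T^2)$ with $\bar f=0$,
\[
\|f(y,z-T\psi(y))\|_{H^{-1}}\le CT^{-\eta}\|f\|_{H^1}.
\]
\end{lemma}

\begin{proof}
If the degrees are at most $n$, then $\sum_{i=1}^{2n}|\psi^{(i)}|$ is bounded below on $\T$, uniformly on $\Psi$. Van der Corput's lemma \cite[Chapter VIII]{St} gives $|\int e^{-i\tau\psi}v\,dy|\le C|\tau|^{-\eta}\|v\|_{W^{1,1}}$ for $|\tau|\ge1$, with $\eta=1/(2n)$. Let $f_j(y)$ and $\zeta_j(y)$ be the Fourier coefficients in $z$ of $f$ and of a test function $\zeta\in H^1$. Apply this bound with $\tau=jT$ and $v=f_j\zeta_{-j}$, and sum over $j\ne0$ by the Cauchy-Schwarz inequality.
\end{proof}

\begin{thebibliography}{99}
\bibitem{AM} Ambrose, D.M., and Mazzucato, A.L. (2021). Global solutions of the two-dimensional Kuramoto-Sivashinsky equation with a linearly growing mode in each direction. \textit{J. Nonlinear Sci.} \textbf{31}, 96.

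\bibitem{CES} Cannizzaro, G., Erhard, D., and Sch\"onbauer, P. (2021). 2D anisotropic KPZ at stationarity: scaling, tightness and nontriviality. \textit{Ann. Probab.} \textbf{49}, 122--156.

\bibitem{CEES} Collet, P., Eckmann, J.-P., Epstein, H., and Stubbe, J. (1993). Analyticity for the Kuramoto-Sivashinsky equation. \textit{Physica D} \textbf{67}, 321--326.

\bibitem{CKRZ} Constantin, P., Kiselev, A., Ryzhik, L., and Zlato\v{s}, A. (2008). Diffusion and mixing in fluid flow. \textit{Ann. of Math.} \textbf{168}, 643--674.

\bibitem{CDE} Coti Zelati, M., Delgadino, M.G., and Elgindi, T.M. (2020). On the relation between enhanced dissipation timescales and mixing rates. \textit{Comm. Pure Appl. Math.} \textbf{73}, 1205--1244.

\bibitem{CDFM} Coti Zelati, M., Dolce, M., Feng, Y., and Mazzucato, A.L. (2021). Global existence for the two-dimensional Kuramoto-Sivashinsky equation with a shear flow. \textit{J. Evol. Equ.} \textbf{21}, 5079--5099.

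\bibitem{DK} da Silveira, R.A., and Kardar, M. (2003). Nonlinear stochastic equations with calculable steady states. \textit{Phys. Rev. E} \textbf{68}, 046108.

\bibitem{FM} Feng, Y., and Mazzucato, A.L. (2022). Global existence for the two-dimensional Kuramoto-Sivashinsky equation with advection. \textit{Comm. Partial Differential Equations} \textbf{47}, 279--306.

\bibitem{FT} Foias, C., and Temam, R. (1989). Gevrey class regularity for the solutions of the Navier-Stokes equations. \textit{J. Funct. Anal.} \textbf{87}, 359--369.

\bibitem{GO} Giacomelli, L., and Otto, F. (2005). New bounds for the Kuramoto-Sivashinsky equation. \textit{Comm. Pure Appl. Math.} \textbf{58}, 297--318.

\bibitem{KT} Kuramoto, Y., and Tsuzuki, T. (1976). Persistent propagation of concentration waves in dissipative media far from thermal equilibrium. \textit{Prog. Theor. Phys.} \textbf{55}, 356--369.

\bibitem{LRY} Larios, A., Rahman, M.M., and Yamazaki, K. (2022). Regularity criteria for the Kuramoto-Sivashinsky equation in dimensions two and three. \textit{J. Nonlinear Sci.} \textbf{32}; arXiv:2112.07634.

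\bibitem{LY} Larios, A., and Yamazaki, K. (2020). On the well-posedness of an anisotropically-reduced two-dimensional Kuramoto-Sivashinsky equation. \textit{Physica D} \textbf{411}, 132560.

\bibitem{LPT} Lions, P.-L., Perthame, B., and Tadmor, E. (1994). A kinetic formulation of multidimensional scalar conservation laws and related equations. \textit{J. Amer. Math. Soc.} \textbf{7}, 169--191.

\bibitem{RV} Rahman, M.M., and Verma, D. (2025). Regularity and error estimates in physics-informed neural networks for the Kuramoto-Sivashinsky equation. arXiv:2511.09728.

\bibitem{RK} Rost, M., and Krug, J. (1995). Anisotropic Kuramoto-Sivashinsky equation for surface growth and erosion. \textit{Phys. Rev. Lett.} \textbf{75}, 3894--3897.

\bibitem{ST} Sell, G.R., and Taboada, M. (1992). Local dissipativity and attractors for the Kuramoto-Sivashinsky equation in thin 2D domains. \textit{Nonlinear Anal.} \textbf{18}, 671--687.

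\bibitem{Sim} Simon, J. (1987). Compact sets in the space $L^p(0,T;B)$. \textit{Ann. Mat. Pura Appl.} \textbf{146}, 65--96.

\bibitem{Si} Sivashinsky, G.I. (1977). Nonlinear analysis of hydrodynamic instability in laminar flames. I. Derivation of basic equations. \textit{Acta Astronaut.} \textbf{4}, 1177--1206.

\bibitem{St} Stein, E.M. (1993). \textit{Harmonic Analysis: Real-Variable Methods, Orthogonality, and Oscillatory Integrals.} Princeton University Press.
\end{thebibliography}
\end{document}
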